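\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,cite,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\WGE}{\mathrm{WGE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Worst-Group Error of Last Layer Retraining Without Group Annotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Last layer retraining lowers worst-group error by rebalancing subpopulations, which requires knowing the subpopulation of each sample. We show that for Gaussian subpopulations this knowledge is unnecessary. Suppose the representations in $\R^p$ come from $k$ hidden Gaussian groups with priors at least $\pi_0$, unknown and possibly different covariances, and no separation. Under a conditioning assumption, we give an algorithm that sees only class labels and comes within $\eps$ of the best worst-group error of a linear classifier. For fixed $k$ and conditioning, it uses $p\,\pi_0^{-2}\eps^{-O(k)}$ samples and, up to a constant factor, the time of one least squares fit. We prove that $p\,\pi_0^{-2}\eps^{-\Omega(k)}$ samples are necessary. At fixed accuracy, missing annotations therefore cost a factor $\Theta(1/\pi_0)$ in sample size. The algorithm never identifies the groups, a task that we show can require $\Omega(p^2)$ samples.
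\end{abstract}

\section{Introduction}
Last layer retraining (LLR) keeps a pretrained network fixed and fits a new linear classifier to its representations. It is an inexpensive way to reduce the worst-group error (WGE), the largest error over the subpopulations in the data \cite{kirichenko}. Welfert, Stromberg and Sankar \cite{welfert} analyze LLR by modeling four groups as Gaussians with a common covariance, following \cite{yao}. When the means form a rectangle in the Mahalanobis geometry, they show that downsampling (DS), upweighting (UW) and mixup (MU) have the same population WGE, and that all three improve on standard risk minimization. Related work studies downsampling with finitely many samples \cite{chaudhuri,chatterji} and loss weights in high dimensions \cite{thumb}.

All of these guarantees require the group of each sample. Group annotations are costly, can be sensitive, and do not exist for subpopulations that nobody has noticed. Many methods therefore try to do with few or none \cite{jtt,afr,self,rad}. The basic question behind them is whether the \emph{optimal} WGE can be reached efficiently from class labels alone, and with how many samples.

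Two kinds of guarantees are available. The first protects every subpopulation of mass at least $\pi_0$ \cite{hashimoto}. For the classification error of a deterministic classifier, this objective is a monotone function of the average error, so it leads back to standard risk minimization \cite{hu}. The second estimates the hidden groups and then trains against them \cite{sohoni}. This inherits the cost of learning a Gaussian mixture. That cost is quadratic in the dimension $p$ in samples \cite{ashtiani}, and it is $p^{\Omega(k)}$ for statistical query algorithms with $k$ components \cite{dks}.

We show that the mixture need not be learned. Reaching a given WGE below $1/2$ is a convex problem. A subgradient for it can be computed from the one-dimensional scores of the current classifier and their correlations with the representation. Groups with nearly the same score distribution cannot be told apart in this way. However, their \emph{average} gradient can be estimated, and it is a valid approximate subgradient. Our contributions are:
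\begin{itemize}[leftmargin=*]
\item An efficient algorithm that attains the optimal WGE up to $\eps$ from $p\,\pi_0^{-2}\eps^{-O(k)}$ samples, with no annotations for training or validation (Theorem~\ref{thm:main}).
\item A lower bound that matches in $p$, in $\pi_0$, and in the order of the exponent of $\eps$. It also covers partially annotated data (Theorem~\ref{thm:lower}).
\item A proof that some assumption on the shape of the groups is needed (Proposition~\ref{prop:shape}), and that recognizing Gaussian groups can take $\Omega(p^2)$ samples (Proposition~\ref{prop:groups}).
\end{itemize}

The closest result we know is that of Sohoni et al.\ \cite{sohoni}. For a fixed mixture of distinct Gaussians and a Lipschitz loss, they bound the excess worst-group risk by first estimating the mixture density. Our guarantee differs in three ways: (i) it is uniform over mixtures whose groups may be arbitrarily close; (ii) it uses a number of samples linear in $p$, and the exponent of $p$ in its running time does not depend on $k$; and (iii) it concerns the classification error itself. Compared with \cite{welfert}, we drop the annotations, the common covariance, the symmetric priors and the geometry of the means, and we compete with the best linear classifier. Our analysis builds on the use of univariate moments in \cite{kmv,mv}.

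\section{Problem Setup}
A sample consists of a representation $X\in\R^p$, a class $Y\in\{0,1\}$ and a group $G$. Each group $g$ lies within one class and has prior $\pi_g$, and both classes occur. In \cite{welfert}, a group is a pair of a class and a domain. A sample is \emph{annotated} if $(X,Y,G)$ is observed and \emph{unannotated} if only $(X,Y)$ is observed. All samples are i.i.d.

A \emph{head} $\theta=(w,b)\in\R^{p+1}$ predicts class $1$ when $w^Tx+b>0$. Its worst-group error is
\begin{equation}
\WGE(\theta)=\max_g P\big(\mathbf 1\{w^TX+b>0\}\ne Y\mid G=g\big).
\end{equation}
A learner outputs either a head or the classifier that tosses a fair coin, whose WGE is $1/2$. The benchmark is
\begin{equation}
\OPT=\min\Big\{\tfrac12,\ \inf_\theta \WGE(\theta)\Big\}.
\label{eq:opt}
\end{equation}
No LLR method does better, even with full annotations and infinite data.

We write $\mu=\E X$ and $\Gamma=\mathrm{Cov}(X)$, and assume that $\Gamma$ is invertible. The standard normal CDF is $\Phi$. The positive constants $C,c$ are absolute, $C_k,c_k$ depend only on $k$, and all may change from line to line. Running time counts operations on real numbers.

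\section{Main Results}
We begin by showing that no distribution-free guarantee is possible, even for symmetric log-concave groups. For the later results we give a sketch here and a full proof in the Appendix.

\begin{prop}\label{prop:shape}
Let $\pi_0\le1/4$. There are two models with $p=1$, each with three uniformly distributed groups of prior at least $\pi_0$ and with $\OPT\le2\pi_0$, such that every learner using unannotated samples has expected WGE at least $1/2$ on one of them.
\end{prop}
\begin{proof}
Let the classes be equally likely, with class $1$ uniform on $[-\pi_0,1-\pi_0]$ and class $0$ uniform on $[\pi_0-1,\pi_0]$. In the first model, class $1$ is split into the group $[-\pi_0,\pi_0]$ and the rest. In the second, class $0$ is split in this way. The thresholds $-\pi_0$ and $\pi_0$, respectively, have WGE $2\pi_0$. The law of $(X,Y)$ is the same in both models, and the errors of any classifier on the two small groups sum to one.
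\end{proof}

We therefore keep the Gaussian model of \cite{welfert,yao}, in a more general form.

\begin{assumption}\label{as:gauss}
There are at most $k$ groups. Each has prior $\pi_g\ge\pi_0$, and $X\mid(G=g)\sim\cN(\mu_g,\Sigma_g)$.
\end{assumption}

\begin{assumption}\label{as:cond}
For some $\kappa\ge1$ and every group $g$,
\[\Sigma_g+(\mu_g-\mu)(\mu_g-\mu)^T\preceq\kappa\Gamma.\]
\end{assumption}

A head is \emph{$\kappa$-regular} if $w\neq0$ and $w^T\Sigma_gw\ge w^T\Gamma w/\kappa$ for every $g$. Let $\OPT_\kappa$ be \eqref{eq:opt} with the infimum taken over $\kappa$-regular heads.

\begin{remark}\label{rem:kappa}
These conditions are invariant under invertible affine maps of $X$. Suppose that, for some unknown $\Sigma\succ0$, we have $\Sigma\preceq\Sigma_g\preceq a\Sigma$ and $(\mu_g-\mu_h)^T\Sigma^{-1}(\mu_g-\mu_h)\le R^2$ for all $g,h$. Then $\Sigma\preceq\Gamma\preceq(a+R^2)\Sigma$. Hence Assumption~\ref{as:cond} holds with $\kappa=a+R^2$, every head with $w\ne0$ is $\kappa$-regular, and $\OPT_\kappa=\OPT$. The model of \cite{welfert} has $a=1$.
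\end{remark}

We first describe the algorithm in normalized coordinates. Let $Z\in\R^d$ satisfy
\begin{equation}
Z\mid(G=g)\sim\cN(\nu_g,S_g),\quad\|\nu_g\|\le1,\quad S_g\preceq I,
\label{eq:normalized}
\end{equation}
with at most $k$ groups of prior at least $\pi_0$. Later $Z$ will be a whitened version of $(2Y-1)(X,1)$. For $\|\theta\|\le1$ put
\[m_g=\theta^T\nu_g,\qquad v_g=\theta^TS_g\theta,\qquad u_g=S_g\theta.\]
The score $\theta^TZ$ has mean $m_g$ and variance $v_g$ in group $g$, and $(m_g,v_g)$ lies in $Q=[-1,1]\times[0,1]$. We consider objectives
\begin{equation}
F(\theta)=\max_gF_g(\theta),\qquad F_g(\theta)=\varphi(m_g,v_g),
\label{eq:F}
\end{equation}
where $\varphi$ is a known function whose partial derivatives $\varphi_m,\varphi_v$ are bounded by $L\ge1$ and are $L$-Lipschitz on $Q$ in the maximum norm. The gradient of $F_g$ is
\begin{equation}
z_g=\varphi_m(m_g,v_g)\,\nu_g+2\varphi_v(m_g,v_g)\,u_g.
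\label{eq:grad}
\end{equation}
The same quantities appear in a function that can be estimated without annotations:
\begin{equation}
\E\big[(1,Z)e^{t\theta^TZ}\big]=\sum_g\pi_g\,(1,\nu_g+tu_g)\,e^{m_gt+v_gt^2/2}.
\label{eq:gen}
\end{equation}

A \emph{candidate} is a nonempty list of at most $k$ tuples $(\pi_i,m_i,v_i,\nu_i,u_i)$ with $\pi_i\in[\pi_0,1]$, $(m_i,v_i)\in Q$ and $\|\nu_i\|,\|u_i\|\le1$. No other relation among the entries is required. The $j$th \emph{moment} of a candidate is the $j$th derivative at $t=0$ of the right side of \eqref{eq:gen}. Given $\theta$, an accuracy $\gamma\le1$ and a batch of samples, the \emph{moment step} does the following.
\begin{enumerate}[leftmargin=*]
\item Average $(1,Z)(\theta^TZ)^j$ over the batch, for $0\le j\le8k-2$.
\item Fit a candidate whose moments match these averages up to sampling error.
\item Sort the fitted values $\varphi(m_i,v_i)$ in decreasing order and call the largest $\hat F$. Keep the tuples that precede the first gap larger than $\gamma/(2k)$, or all of them if there is no such gap.
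\item Return $\hat F$ and the average $\hat z$ of \eqref{eq:grad} over the kept tuples, with weights proportional to $\pi_i$.
\end{enumerate}

\begin{prop}\label{prop:step}
Assume \eqref{eq:normalized} and fix $\|\theta\|\le1$. With a batch of size $n_1=C_k\,d\,\pi_0^{-2}\delta^{-1}(L/\gamma)^{16k-2}$, the moment step takes $C_kn_1d$ operations. With probability at least $1-\delta$, we have $|\hat F-F(\theta)|\le\gamma$, and $\hat z$ is within distance $\gamma$ of
\[\mathrm{conv}\{\nabla F_g(\theta):F_g(\theta)\ge F(\theta)-\gamma\}.\]
\end{prop}
\begin{proof}[Proof sketch]\let\qed\relax
Individual fitted tuples can be far from the truth. We cluster the true and fitted points $(m,v)$ together and show that the moments determine the sum of \eqref{eq:gen} over each cluster (Lemma~\ref{lem:key}). The error is linear in the sampling error and does not depend on the spacing inside a cluster. This linearity gives the factor $d/\pi_0^2$. The gap rule keeps whole clusters. See Appendix~A.
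\end{proof}

\begin{corollary}\label{cor:descent}
Suppose also that every $F_g$ is convex on the unit ball. From $C_k\,d\,\pi_0^{-2}\delta^{-1}(L/\gamma)^{16k+2}$ unannotated samples, projected subgradient descent with moment steps returns $\hat\theta$ and $\hat F$ such that, with probability at least $1-\delta$,
\[F(\hat\theta)\le\min_{\|\theta\|\le1}F(\theta)+\gamma,\qquad|\hat F-F(\hat\theta)|\le\gamma.\]
\end{corollary}

The proof is in Appendix~B. One may take $\varphi(m,v)$ to be the expected logistic loss of an $\cN(m,v)$ score. The corollary then solves group distributionally robust logistic regression \cite{sagawa} without group labels. Our main result treats the classification error.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:gauss} and~\ref{as:cond} hold and let $0<\eps<1/2$. There is an algorithm that, given $k,\kappa,\pi_0,\eps$ and
\begin{equation}
n=C_k\,\frac{p}{\pi_0^2}\Big(\frac{\kappa^5}{\eps}\Big)^{16k+5}
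\label{eq:n}
\end{equation}
unannotated samples, uses $C_knp^2$ operations and returns a classifier $\hat\theta$ with
\[\E\,\WGE(\hat\theta)\le\OPT_\kappa+\eps.\]
It also returns a number $U$ such that, with probability at least $1-\eps/2$, $\WGE(\hat\theta)\le U\le\OPT_\kappa+\eps/2$.
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
For $\rho>0$, a head has WGE at most $\Phi(-\rho)$ when $\rho\sqrt{v_g}-m_g<0$ for all $g$. Such convex constraints are classical in minimax linear discrimination \cite{anderson,lanckriet}. We smooth the square root near zero and apply Corollary~\ref{cor:descent} on a grid of values of $\rho$. See Appendix~C.
\end{proof}

The bound $U$ plays the role of an annotated validation set. We next show that each of the factors $p$, $\pi_0^{-2}$ and $\eps^{-\Theta(k)}$ in \eqref{eq:n} is needed, and that they multiply.

\begin{theorem}\label{thm:lower}
Let $k\ge4$, $p\ge40$ and $\pi_0,\eps\le c_k$. Consider a learner that receives $n$ unannotated and $n_a$ annotated samples. If $\E\,\WGE(\hat\theta)\le\OPT_3+\eps$ for every model satisfying Assumptions~\ref{as:gauss} and~\ref{as:cond} with $\kappa=3$, then
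\begin{equation}
n\,\pi_0^2\,\eps^{2k-4}+n_a\,\pi_0\,\eps\ \ge\ c_k\,p.
\label{eq:lb}
\end{equation}
If the guarantee is required only for those models that also satisfy Assumptions 1--4 of \cite{welfert} with $\Sigma=I$, then still
\begin{equation}
n\,\pi_0^2\,\eps+n_a\,\pi_0\,\eps\ \ge\ c\,p.
\label{eq:lb2}
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
We place $k-2$ minority groups along a hidden direction, with spacing of order $\sqrt\eps$. Together they match $2k-5$ moments of the majority group of their class. Every near-optimal head must be correlated with the hidden direction, while one sample carries very little information about it. See Appendix~D.
\end{proof}

\begin{remark}
With annotations, $C(p+\log(k/\eps))/(\pi_0\eps^2)$ samples suffice, by uniform convergence over halfspaces within each group. Hence, for fixed $k\ge4$, $\kappa\ge3$ and small $\eps$, the sample complexity of LLR is $\Theta(p/\pi_0)$ with annotations and $\Theta(p/\pi_0^2)$ without them. By \eqref{eq:lb}, an additional annotated set of size below $c_kp/(2\pi_0\eps)$ lowers the bound on $n$ by at most a factor of two.
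\end{remark}

\section{Analytical Examples}
We report no experiments. Two examples compare Theorem~\ref{thm:main} with data augmentation and with group inference.

\subsection{Data Augmentation With Annotations}
Take $p=1$, unit variances and equally likely classes. Let the two groups of class $0$ have means $-R$ and $-2R$, and those of class $1$ have means $R$ and $10R$. Consider DS, UW and MU with the squared loss, as defined in \cite{welfert}. After each augmentation, the input has mean $2R$, the label has mean $1/2$, and their covariance is positive. The population least squares line thus crosses $1/2$ at $2R$, and all three methods have WGE $\Phi(R)$. The threshold $0$ has WGE $\Phi(-R)$.

For $R=2$ these errors are $97.7\%$ and $2.3\%$. The assumptions on the means in \cite{welfert} exclude this example. Theorem~\ref{thm:main} covers it, by Remark~\ref{rem:kappa}.

\subsection{Groups That Cannot Be Recognized}
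Theorem~\ref{thm:main} applies at sample sizes where inferring the groups is impossible, even though they barely overlap.

\begin{prop}\label{prop:groups}
For all large even $p$, there is a family of models satisfying Assumptions~\ref{as:gauss} and~\ref{as:cond} with $k=3$, $\pi_0=1/4$ and $\kappa=4$, with the following properties. In each model, class $1$ consists of two equally likely groups, and some rule tells them apart with error below $0.01$. Any learner that, in every model, finds a rule with error below $0.49$ with probability at least $1/2$ needs $cp^2$ samples, even if these are annotated.
\end{prop}
\begin{proof}[Proof sketch]\let\qed\relax
The two groups have covariances $I\pm A$ for a randomly rotated $A$ of constant Frobenius norm. A fixed rule works for at most an $e^{-cp^2}$ fraction of rotations. See Appendix~E.
\end{proof}

\section{Conclusion}
For well-conditioned Gaussian subpopulations, the optimal worst-group error of a linear last layer can be reached efficiently without annotations. The sample complexity is $p\,\pi_0^{-2}\eps^{-\Theta(k)}$ for fixed $k$ and $\kappa$. The constants are far from practical. The exponent of $1/\eps$ is only located between $2k-4$ and $16k+5$, and $C_k$ comes from a compactness argument that gives no explicit value. It remains open whether the dependence on $\kappa$ can be removed, and whether the result extends to more than two classes.

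\onecolumn
\appendix

\subsection{Proof of Proposition~\ref{prop:step}}
The main tool is an inequality for sums of Gaussian moment generating functions. Fix $N\ge1$ and let $J=2N-2$. An \emph{$N$-sum} is a function
\[f(t)=\sum_ic_ie^{q_i(t)},\qquad q_i(t)=m_it+v_it^2/2,\]
with at most $N$ terms, real coefficients $c_i$, and \emph{nodes} $(m_i,v_i)\in[-1,1]^2$. Nodes may repeat. For a set $A$ of indices, $f_A$ is the sum of the terms in $A$. We write
\[\|f\|=\max_{t\in\mathbb C,\,|t|\le1}|f(t)|,\qquad[f]=\max_{0\le j\le J}|f^{(j)}(0)|,\qquad\mathrm{dist}(i,j)=\max\big\{|m_i-m_j|,\,|v_i-v_j|^{1/2}\big\}.\]
The function $\mathrm{dist}$ satisfies the triangle inequality, and Cauchy's estimates give $[f]\le J!\,\|f\|$. We call $A$ \emph{$\eta$-separated} if $\mathrm{dist}(i,j)\ge\eta$ for all $i\in A$ and $j\notin A$.

\begin{lemma}\label{lem:key}
There is a constant $C_N$ such that, for every $N$-sum $f$, every $\eta\in(0,1]$ and every $\eta$-separated set $A$,
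\[\|f_A\|\le C_N\,\eta^{-J}\,[f].\]
\end{lemma}

Moitra and Valiant \cite{mv} prove a related bound when the components of each mixture are pairwise separated. They and Bakshi et al.\ \cite{bakshi} handle close components by merging them at successive scales, which increases the exponent. Wu and Yang \cite{wuyang} treat equal variances. We need unequal variances, signed coefficients, arbitrary spacing inside $A$ and its complement, and a bound linear in $[f]$. The induction over scales below is in the spirit of \cite{heinrich}, and the elimination in Step 1 is a classical device for exponential polynomials (see, e.g., \cite{vpt}).

We use one published fact \cite{kmv}: a nonzero linear combination of $N$ univariate Gaussian densities with distinct variances has at most $2N-2$ real zeros. Having at most $J$ sign changes is preserved under pointwise limits. Hence every linear combination of $N$ Gaussian densities, and every pointwise limit of such combinations, has at most $J$ sign changes.

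\begin{proof}
In this proof $C$ depends only on $N$.

\emph{Step 1: growth.} Let $M=2^N-1$ and $H(t)=\max_i\mathrm{Re}(m_it)+\max_i\mathrm{Re}(v_it^2/2)$. We claim that
\begin{equation}
|f(t)|\le C(1+|t|)^Me^{H(t)}\|f\|\qquad\text{for all }t\in\mathbb C.
\label{eq:growth}
\end{equation}
For a polynomial $P$, the operator $\partial_t-q_i'$ maps $Pe^{q_j}$ to $(P'+(q_j'-q_i')P)e^{q_j}$. It raises the degree of $P$ by at most one, and it replaces $P$ by $P'$ when $j=i$. Apply this operator $2^{i-1}$ times, for $i=1,2,\dots$ in turn. Before stage $i$ all degrees are at most $2^{i-1}-1$, so stage $i$ removes the $i$th term. We obtain functions $h_0=f$ and $h_l=(\partial_t-r_l')h_{l-1}$, with each $r_l$ among the $q_i$, such that $h_{M'}=0$ for some $M'\le M$.

Each $h_l(0)$ is a combination of derivatives of $f$ at $0$ with bounded coefficients, so $|h_l(0)|\le C\|f\|$. Solving for $h_{l-1}$ gives
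\[h_{l-1}(t)=e^{r_l(t)}h_{l-1}(0)+t\int_0^1e^{r_l(t)-r_l(st)}h_l(st)\,ds.\]
For $s\in[0,1]$ and every $i$,
\[\mathrm{Re}\big(q_i(t)-q_i(st)\big)=(1-s)\,\mathrm{Re}(m_it)+(1-s^2)\,\mathrm{Re}(v_it^2/2)\le H(t)-H(st).\]
Therefore
\[e^{-H(t)}|h_{l-1}(t)|\le|h_{l-1}(0)|+|t|\max_{0\le s\le1}e^{-H(st)}|h_l(st)|.\]
Downward induction on $l$ proves \eqref{eq:growth}. By Montel's theorem, any sequence of $N$-sums with bounded norms has a subsequence that converges locally uniformly to an entire function.

\emph{Step 2: $\|f\|\le C[f]$.} Otherwise there are $N$-sums $f_s$ with $\|f_s\|=1$ and $[f_s]\to0$. Pass to a locally uniform limit $f$. Then $\|f\|=1$, $f^{(j)}(0)=0$ for $j\le J$, and $f$ and all $f_s$ are bounded by $C(1+|t|)^Me^{|t|+|t|^2/2}$.

For real $x$, the function $f_s(\mathrm ix)e^{-x^2}$ is the Fourier transform of a real linear combination $\omega_s$ of at most $N$ Gaussian densities, since $e^{q_i(\mathrm ix)}e^{-x^2}$ is the characteristic function of $\cN(m_i,v_i+2)$. By dominated convergence these transforms converge in $L^1$ to $f(\mathrm ix)e^{-x^2}$. The limit is nonzero, and it is a Schwartz function by the growth bound and Cauchy's estimates. So $\omega_s$ converges uniformly to a nonzero real Schwartz function $\omega$ whose moments of orders $0,\dots,J$ vanish.

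Since $\omega$ has at most $J$ sign changes, there is a nonzero polynomial $P$ of degree at most $J$ with $P\omega\ge0$. Then $\int P\omega>0$, a contradiction.

\emph{Step 3: if $B$ is $(1/N)$-separated, then $\|f_B\|\le C\|f\|$.} Otherwise there is a sequence with $\|f_s\|/\|f_{s,B}\|\to0$. After passing to a subsequence, the index set and $B$ are fixed and every node converges. Partition the indices into blocks $K$ according to their limiting node, and let $q_K$ be the limiting exponent. By separation, $B$ is a union of blocks.

Normalize so that $\max_K\|f_{s,K}\|=1$. Then $\|f_s\|\to0$. Along a further subsequence each $f_{s,K}$ converges to an entire function. By \eqref{eq:growth} applied to $f_{s,K}$, this limit is bounded by $C(1+|t|)^M|e^{q_K(t)}|$. By Liouville's theorem it equals $P_Ke^{q_K}$ for a polynomial $P_K$.

Thus $\sum_KP_Ke^{q_K}=0$, with distinct $q_K$ and not all $P_K$ zero. This is impossible: among the nonzero terms, the one whose pair $(v,m)$ is lexicographically largest dominates as $t\to+\infty$.

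\emph{Step 4: induction on the number of terms.} We keep $N$ and $J$ fixed. If $A$ or its complement is empty, the lemma follows from Step 2. This covers sums with one term.

Otherwise the nodes have diameter $D\in[\eta,2]$ with respect to $\mathrm{dist}$. Put
\[\tilde f(t)=e^{-q_1(t/D)}f(t/D).\]
This is an $N$-sum with nodes $\big((m_i-m_1)/D,\,(v_i-v_1)/D^2\big)$. These nodes have diameter one, $A$ is $(\eta/D)$-separated for them, and $[\tilde f]\le CD^{-J}[f]$ by the Leibniz rule.

The graph joining the new nodes at distance less than $1/N$ is disconnected, since otherwise their diameter would be less than one. Let $B$ be one of its components. Steps 2 and 3 give $[\tilde f_B]+[\tilde f_{B^c}]\le C[\tilde f]$. Both $\tilde f_B$ and $\tilde f_{B^c}$ have fewer terms than $f$, so the induction hypothesis yields
\[\|\tilde f_A\|\le\|\tilde f_{A\cap B}\|+\|\tilde f_{A\setminus B}\|\le C(D/\eta)^J\big([\tilde f_B]+[\tilde f_{B^c}]\big)\le C\eta^{-J}[f].\]
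The powers of $D$ cancel, so the exponent does not grow during the induction. Finally, $f_A(t)=e^{q_1(t)}\tilde f_A(Dt)$ and $D\le2$, so \eqref{eq:growth} gives $\|f_A\|\le C\|\tilde f_A\|$.
\end{proof}

From now on $N=4k$, so that $J=8k-2$. Lemma~\ref{lem:key} then also holds for sums of at most $2k$ terms of the form $(a_i+b_it)e^{q_i(t)}$. To see this, replace $te^{q_i(t)}$ by $(e^{q_i(t)+s_it}-e^{q_i(t)})/s_i$, with the sign of $s_i$ chosen to keep the new node in the square. Apply the lemma with separation $\eta-2\max_i|s_i|$ and let all $s_i\to0$.

\subsubsection{Estimating and fitting the moments}
By Cauchy--Schwarz and \eqref{eq:normalized}, $\E[(1+\|Z\|^2)(\theta^TZ)^{2j}]\le C_kd$ for $j\le J$. By Markov's inequality, with probability at least $1-\delta$ every batch average is within Euclidean distance
\[\tau=\big(C_kd/(n_1\delta)\big)^{1/2}\]
of its expectation. We work on this event. By \eqref{eq:gen}, the expectations are the moments of the true candidate $(\pi_g,m_g,v_g,\nu_g,u_g)_g$.

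Let $V\subseteq\R^d$ be spanned by the last $d$ coordinates of the $J+1$ batch averages. Projecting every $\nu_g$ and $u_g$ onto $V$ gives a candidate whose moments are still within $\tau$ of the averages. So it suffices to search over vectors in $V$. For each list length, the candidates with vectors in $V$ and misfit at most $\tau$ form a bounded set defined by $O(k)$ polynomial inequalities of degree $O(k)$ in $O(k^2)$ variables.

Renegar's algorithm \cite{renegar} decides whether such a set is empty, and otherwise finds a point within distance $\lambda$ of it, in at most $C_k\log(2+1/\lambda)$ operations. (See \cite[Fact~3]{lischmidt}, where it is also used to fit mixtures.) Take $\lambda=c_k\tau$ and project the result onto the intervals and balls that define a candidate. The moments are $C_k$-Lipschitz in the entries, so we get a candidate with misfit at most $2\tau$. Its moments are within $3\tau$ of the true ones.

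The total cost is $C_kn_1d$ operations. If no candidate is found, which can happen only outside our event, the step returns zeros.

\subsubsection{Sums over clusters}
Let $\eta=\gamma/(80k^2L)$. Consider the at most $2k$ true and fitted tuples, and join two of them when their points $(m,v)$ are at distance less than $\eta$ in the maximum norm. Call the connected components \emph{clusters}. Each cluster has diameter at most $2k\eta$ in that norm. It is also $\eta$-separated, because $\sqrt\eta\ge\eta$.

For a cluster $K$ and a function $h$ of a tuple, let
\[D_K[h]=\sum_{\text{true }g\in K}\pi_gh_g-\sum_{\text{fitted }i\in K}\pi_ih_i.\]
Subtract the fitted version of \eqref{eq:gen} from the true one, take the inner product with an arbitrary unit vector, and apply Lemma~\ref{lem:key} with $A=K$. Since $|f_K(0)|,|f_K'(0)|\le\|f_K\|$, we obtain
\begin{equation}
|D_K[1]|,\ \|D_K[\nu]\|,\ \|D_K[m\nu+u]\|\ \le\ C_k\eta^{-J}\tau\ \le\ \eta\pi_0.
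\label{eq:cluster}
\end{equation}
The last inequality holds for the stated batch size, as $2J+2=16k-2$.

All weights are at least $\pi_0$, so the bound on $D_K[1]$ shows that every cluster contains both a true and a fitted tuple. Let $\pi(K)\ge\pi_0$ be its true weight. Its fitted weight is at most $2\pi(K)$.

Suppose that $\|h\|\le1$ and that a scalar function $a(m,v)$ is bounded by $L'$ and $L'$-Lipschitz. Comparing $a$ with its value at one point of $K$ gives
\begin{equation}
\|D_K[ah]\|\le L'\|D_K[h]\|+6kL'\eta\,\pi(K).
\label{eq:freeze}
\end{equation}
With $a=m$ and $h=\nu$, \eqref{eq:cluster} and \eqref{eq:freeze} give $\|D_K[u]\|\le8k\eta\,\pi(K)$. Applying \eqref{eq:freeze} to both terms of $z=\varphi_m\nu+2\varphi_vu$ then gives
\begin{equation}
\|D_K[z]\|\le35kL\eta\,\pi(K).
\label{eq:Dz}
\end{equation}

\subsubsection{The output}
Within a cluster, $\varphi$ varies by at most $4kL\eta=\gamma/(20k)$. Every cluster contains tuples of both kinds, so $|\hat F-F(\theta)|\le\gamma/(20k)$.

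The values of $\varphi$ at a kept tuple and at a discarded tuple differ by more than $\gamma/(2k)$. So in each cluster the fitted tuples are all kept or all discarded. Let $A$ be the set of true groups in the kept clusters, and $\pi(A)$ their total weight. Every kept tuple has value at least $\hat F-\gamma/2$. Hence $F_g(\theta)\ge F(\theta)-\gamma$ for all $g\in A$.

The vector $\bar z=\sum_{g\in A}\pi_gz_g/\pi(A)$ therefore lies in the required convex hull. Moreover,
\[\pi(A)(\bar z-\hat z)=\sum_{K\text{ kept}}\big(D_K[z]-\hat z\,D_K[1]\big).\]
Since $\|\hat z\|\le3L$, \eqref{eq:cluster} and \eqref{eq:Dz} give $\|\bar z-\hat z\|\le38kL\eta\le\gamma$. \qed

\subsection{Proof of Corollary~\ref{cor:descent}}
Let $\gamma'=\gamma/6$ and $T=\lceil(3L/\gamma')^2\rceil$. Start at $\theta_1=0$. At iterate $\theta_t$, run the moment step on a fresh batch, with accuracy $\gamma'$ and failure probability $\delta/T$. Let $\theta_{t+1}$ be the projection of $\theta_t-\hat z_t/(3L\sqrt T)$ onto the unit ball. Among $\theta_1,\dots,\theta_T$, return the iterate with the smallest $\hat F_t$, together with that value. The number of samples is $C_kT^2d\,\pi_0^{-2}\delta^{-1}(L/\gamma)^{16k-2}$, which is of the stated order.

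Suppose that all steps succeed, and let $\theta^*$ minimize $F$ on the ball. Expanding $\|\theta_{t+1}-\theta^*\|^2$ and summing over $t$ gives
\[\frac1T\sum_{t=1}^T\hat z_t^T(\theta_t-\theta^*)\le\frac{3L}{\sqrt T}\le\gamma'.\]
By Proposition~\ref{prop:step}, $\hat z_t$ is within $\gamma'$ of a convex combination $\bar z_t=\sum_g\lambda_g\nabla F_g(\theta_t)$ over groups with $F_g(\theta_t)\ge F(\theta_t)-\gamma'$. By convexity and $\|\theta_t-\theta^*\|\le2$,
\[F(\theta^*)\ge\sum_g\lambda_gF_g(\theta^*)\ge F(\theta_t)-\gamma'-\bar z_t^T(\theta_t-\theta^*)\ge F(\theta_t)-3\gamma'-\hat z_t^T(\theta_t-\theta^*).\]
Averaging gives $\min_tF(\theta_t)\le F(\theta^*)+4\gamma'$. Selecting the iterate by $\hat F_t$ loses at most a further $2\gamma'$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{Normalization}
The vector $\Gamma^{-1/2}(X-\mu)$ is centered and isotropic. By Assumption~\ref{as:cond}, its sub-Gaussian norm is at most $C\sqrt\kappa$. By \cite[Theorem~4.6.1]{vershynin}, its empirical second moment matrix from $n_0\ge C(p+t^2)$ samples is within $C\kappa\sqrt{(p+t^2)/n_0}$ of $I$ in operator norm, with probability at least $1-2e^{-t^2}$. Its sample mean has expected squared norm $p/n_0$.

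So with $n_0=C\kappa^2p/\eps$ samples, the sample mean $\hat\mu$ and sample covariance $\hat\Gamma$ of $X$ satisfy
\[\Gamma/2\preceq\hat\Gamma\preceq2\Gamma,\qquad\|\Gamma^{-1/2}(\hat\mu-\mu)\|\le1\]
with probability at least $1-\eps/4$. Condition on these samples and assume that this event holds. Let $\hat\Gamma=BB^T$ be the Cholesky factorization, and transform the remaining samples by
\[X'=(8\kappa)^{-1/2}B^{-1}(X-\hat\mu),\qquad Z=\tfrac12(2Y-1)(X',1)\in\R^{p+1}.\]
Each group mean of $X'$ has squared norm at most $2(\sqrt\kappa+1)^2/(8\kappa)\le1$. Each group covariance of $X'$ is at most $I/4$, and $\mathrm{Cov}(X')\succeq I/(16\kappa)$. In particular, $Z$ satisfies \eqref{eq:normalized}.

Heads on $X$ and heads on $X'$ correspond one to one, with the same WGE and the same regularity. We work with the latter. When $v_g>0$, the error of a head on group $g$ is $\Phi(-m_g/\sqrt{v_g})$.

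\subsubsection{The algorithm}
Put $\sigma=1/(12\kappa)$ and $\gamma=\eps\sigma/8$. Define
\[\psi(v)=\begin{cases}(v+\sigma^2)/(2\sigma),&v\le\sigma^2,\\ \sqrt v,&v\ge\sigma^2,\end{cases}\qquad\qquad\varphi^{\rho}(m,v)=\rho\,\psi(v)-m.\]
Then $\psi(v)\ge\sqrt v$, and $s\mapsto\psi(s^2)$ is convex and nondecreasing on $[0,\infty)$. Since $\sqrt{v_g}=\|S_g^{1/2}\theta\|$, each $\varphi^\rho(m_g,v_g)$ is convex in $\theta$. Also $0\le\psi'\le1/(2\sigma)$, and $\psi'$ is $1/(4\sigma^3)$-Lipschitz. So for $0<\rho\le1/\sigma$ we may take $L=\sigma^{-4}$.

Let $\mathcal R$ be the set of multiples of $\eps/2$ in $(0,1/\sigma]$. For each $\rho\in\mathcal R$, apply Corollary~\ref{cor:descent} to $\varphi^\rho$ with accuracy $\gamma$ and $\delta=\eps/(4|\mathcal R|)$. \emph{Accept} $\rho$ if the returned value satisfies $\hat F\le-2\gamma$. Output the head of the largest accepted $\rho$, with $U=\Phi(-\rho)$. If no $\rho$ is accepted, output the coin and $U=1/2$.

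We have $|\mathcal R|\le24\kappa/\eps$ and $L/\gamma\le C\kappa^5/\eps$. The number of samples is thus at most
\[n_0+C_k\,\frac{|\mathcal R|^2}{\eps}\,\frac{p}{\pi_0^2}\Big(\frac{\kappa^5}{\eps}\Big)^{16k+2},\]
which is within \eqref{eq:n}. The normalization takes $O(np^2)$ operations and the descents take $C_knp$.

\subsubsection{Correctness}
With probability at least $1-\eps/2$, the normalization and all descents succeed. Assume that they do. If $\rho$ is accepted, its head has $F\le-\gamma<0$. Then $m_g>\rho\sqrt{v_g}$ for every $g$, so each group has error at most $\Phi(-\rho)$, including when $v_g=0$. Hence $\WGE(\hat\theta)\le U\le1/2$.

Now let $\theta^\circ=(w,b)$ be any $\kappa$-regular head, scaled to unit norm. Write its WGE as $\Phi(-\rho^\circ)$, where $\rho^\circ=\min_gm_g/\sqrt{v_g}$. We claim that $U\le\Phi(\eps-\rho^\circ)$. This is clear if $\rho^\circ<\eps$, so assume $\rho^\circ\ge\eps$.

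All group means of $X'$ are then classified correctly. They lie in the unit ball and both classes occur, so $|b|\le\|w\|$ and $\|w\|^2\ge1/2$. By regularity,
\[v_g\ge\frac{w^T\mathrm{Cov}(X')\,w}{4\kappa}\ge\frac1{128\kappa^2}\ge\sigma^2.\]
It follows that $\psi(v_g)=\sqrt{v_g}$ and $\rho^\circ\le1/\sigma$. Choose $\rho\in\mathcal R$ with $\rho^\circ-\eps<\rho\le\rho^\circ-\eps/2$. For this $\rho$,
\[F(\theta^\circ)\le\max_g\,(\rho-\rho^\circ)\sqrt{v_g}\le-\eps\sigma/2=-4\gamma.\]
Corollary~\ref{cor:descent} gives $\hat F\le-2\gamma$, so $\rho$ is accepted. This proves the claim.

Since $\Phi$ is $(1/2)$-Lipschitz, $U\le\WGE(\theta^\circ)+\eps/2$. Taking the infimum over $\theta^\circ$ and using $U\le1/2$ gives $U\le\OPT_\kappa+\eps/2$. The failure event adds at most $\eps/2$ to the expected WGE. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the following standard form of Fano's inequality.

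\begin{lemma}\label{lem:fano}
Let $\xi$ be a random index, $P_\xi$ and $P_0$ probability measures, and $\mathcal E_\xi$ events. If $P_\xi(\mathcal E_\xi)\ge1/2$ for every $\xi$ and $\E_\xi P_0(\mathcal E_\xi)\le\alpha$, then $\sup_\xi\mathrm{KL}(P_\xi\|P_0)\ge\frac12\log(1/\alpha)-\log2$.
\end{lemma}
\begin{proof}
Consider the two joint laws of $\xi$ and the outcome, and apply the data processing inequality to the indicator of $\mathcal E_\xi$. The divergence between Bernoulli laws with parameters $a$ and $a'$ is at least $a\log(1/a')-\log2$.
\end{proof}

Let $\xi$ be uniform on the unit sphere of $e_1^\perp$. For $w\in\R^p$ write $w=w_1e_1+w_\perp$. Let $\mathcal E_\xi$ be the event that the learner outputs a head with $|w^T\xi|>\|w_\perp\|/2$. For any fixed output, this has probability at most $2e^{-(p-1)/8}$ over $\xi$, by the usual bound on spherical caps.

We construct models indexed by $\xi$ in which $\OPT_3=\OPT$ and every output outside $\mathcal E_\xi$ has WGE at least $\OPT+2\eps$. Markov's inequality then gives $P_\xi(\mathcal E_\xi)\ge1/2$, where $P_\xi$ is the law of the data and the learner's randomness. For any reference law $P_0$ that does not depend on $\xi$, Lemma~\ref{lem:fano} and $p\ge40$ yield
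\begin{equation}
\sup_\xi\mathrm{KL}(P_\xi\|P_0)\ge p/32.
\label{eq:KL}
\end{equation}
Both constructions have a small parameter $h$. The reference model is the one with $h=0$, in which every group of class $y$ has law $\cN((2y-1)e_1,I)$. The \emph{margin} of a head is $-\Phi^{-1}$ of its WGE.

\subsubsection{The models for \eqref{eq:lb}}
Let $r=k-2\ge2$. Let $W$ take the nodes $x_1,\dots,x_r$ of the $r$-point Gauss--Hermite quadrature with probabilities equal to its weights $a_1,\dots,a_r$. Then $W$ is symmetric and has the same moments as $\cN(0,1)$ up to order $2r-1$. This way of hiding a mixture is taken from \cite{dks}. Put
\[x=\max_jx_j\ge1,\qquad\lambda=\pi_0/\min_ja_j\le1/4,\qquad u=(e_1+\xi)/\sqrt2.\]
Class $0$ is the single group $\cN(-e_1,I)$, with prior $1/2$. Class $1$ consists of the group $\cN(e_1,I)$ with prior $1/2-\lambda$ and the $r$ groups
\[\cN\big(e_1+hx_ju,\ I-h^2uu^T\big)\quad\text{with priors }\lambda a_j.\]
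Here $\mu=0$ and $\Gamma=I+e_1e_1^T$. For $h\le c_k$, Assumption~\ref{as:cond} holds with $\kappa=3$ and every head with $w\ne0$ is $3$-regular.

Let $\|w\|=1$ and $s=|w^Tu|$. The margin of $(w,b)$ is
\[\min\Big\{w_1-b,\ \ w_1+b,\ \ \frac{w_1+b-hxs}{\sqrt{1-h^2s^2}}\Big\}.\]
Its maximum over $b$ is $\min\{w_1,R(w)\}$, where
\[R(w)=\frac{2w_1-hxs}{1+\sqrt{1-h^2s^2}}=w_1-\frac{hxs}2+\frac{w_1h^2s^2}4+O(h^3).\]
The implied constants depend only on $k$. Since $w_1(1-\sqrt{1-h^2s^2})\le h^2s^2\le hxs$, we have $R(w)\le w_1$. So the best margin in direction $w$ is exactly $R(w)$.

If $R(w)\ge R(e_1)$, the expansion gives $\frac12\|w-e_1\|^2=1-w_1\le\frac{hx}2\|w-e_1\|+O(h^2)$, and hence $\|w-e_1\|=O(h)$. Whenever $\|w-e_1\|=O(h)$, we have $w_1=1-\|w_\perp\|^2/2+O(h^4)$ and $s=(1+w^T\xi)/\sqrt2+O(h^2)$. With $\beta=hx/\sqrt8$, this gives
\[R(w)-R(e_1)=-\tfrac12\|w_\perp\|^2-\beta\,w^T\xi+O(h^3).\]
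The choice $w_\perp=-\beta\xi$ gains $\beta^2/2+O(h^3)$ over $e_1$. Any $w$ with $|w^T\xi|\le\|w_\perp\|/2$ gains at most $\beta^2/8+O(h^3)$.

The optimal margin is $1+O(h)$, and $\Phi'$ is bounded below near $-1$. So for $h\le c_k$, every output outside $\mathcal E_\xi$ has WGE at least $\OPT+c_kh^2$. This includes the coin and heads with $w=0$. Choose $h^2=C_k\eps$ so that this excess is at least $2\eps$.

\subsubsection{The divergences for \eqref{eq:lb}}
One annotated sample has divergence $-\frac\lambda2\log(1-h^2)\le\lambda h^2$ from the reference model.

For one unannotated sample, we bound the divergence by the $\chi^2$ divergence, which equals $2\lambda^2\chi^2(Q_h\|\cN(0,1))$. Here $Q_h$ is the law of $hW+\sqrt{1-h^2}\,W'$, with $W'$ an independent standard normal variable. Mehler's formula, with the probabilists' Hermite polynomials $\mathrm{He}_j$, gives
\[\chi^2\big(Q_h\|\cN(0,1)\big)=\sum_{j\ge1}h^{2j}\,\frac{(\E\,\mathrm{He}_j(W))^2}{j!}.\]
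The terms with $j<2r$ vanish. The series has nonnegative coefficients, and it is finite at $h=1/2$ because $Q_{1/2}$ is a finite mixture of Gaussians of variance $3/4$. It is therefore at most $C_kh^{4r}$ for $h\le1/2$.

Summing over the samples,
\[\mathrm{KL}(P_\xi\|P_0)\le C_k\big(n\lambda^2h^{4r}+n_a\lambda h^2\big)\le C_k\big(n\pi_0^2\eps^{2k-4}+n_a\pi_0\eps\big).\]
Together with \eqref{eq:KL}, this proves \eqref{eq:lb}.

\subsubsection{The four-group model}
Let $\zeta=e_1\cos h+\xi\sin h$, and let all covariances be $I$. Class $1$ has groups with means $e_1$ and $\zeta$, of priors $1/2-\pi_0$ and $\pi_0$. Class $0$ is its reflection through the origin. In the notation of \cite{welfert}, the mean differences are $\Delta_D=\zeta+e_1$ and $\Delta_C=\zeta-e_1$. These are orthogonal, and Assumptions 1--4 there hold. Also $\mu=0$ and $I\preceq\Gamma\preceq2I$, so Assumption~\ref{as:cond} holds with $\kappa=3$ and every head with $w\ne0$ is $3$-regular.

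The head $(\zeta+e_1,0)$ has margin $\cos(h/2)=1-h^2/8+O(h^4)$. Any head with $\|w\|=1$ has margin at most $w^T\zeta$, the average of its margins on the two minority groups. If $|w^T\xi|\le\|w_\perp\|/2$, then
\[w^T\zeta\le\big(\cos^2h+\tfrac14\sin^2h\big)^{1/2}=1-3h^2/8+O(h^4).\]
So $h^2=C\eps$ gives the required excess.

One annotated sample has divergence $\pi_0\|\zeta-e_1\|^2\le\pi_0h^2$. One unannotated sample has $\chi^2$ divergence $4\pi_0^2(e^{\|\zeta-e_1\|^2}-1)\le C\pi_0^2h^2$. Now \eqref{eq:KL} proves \eqref{eq:lb2}. \qed

\subsection{Proof of Proposition~\ref{prop:groups}}
Let $D$ be diagonal with $p/2$ entries equal to $1$ and $p/2$ equal to $-1$. For $O\in SO(p)$ put $A=22p^{-1/2}ODO^T$. Then $\mathrm{tr}\,A=0$ and $\|A\|_F^2=484$, and the operator norm of $A$ is at most $1/2$ for large $p$. Let class $0$ be $\cN(-e_1,I)$ with prior $1/2$. Let class $1$ consist of $\cN(e_1,I+A)$ and $\cN(e_1,I-A)$, each with prior $1/4$. Then $\mu=0$, $\Gamma=I+e_1e_1^T$, and Assumption~\ref{as:cond} holds with $\kappa=4$.

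In the two groups of class $1$, the statistic $(X-e_1)^TA(X-e_1)$ has mean $\pm484$ and variance $2\,\mathrm{tr}\big((A(I\pm A))^2\big)\le4.5\cdot484$. By Chebyshev's inequality, its sign identifies the group with error at most $4.5/484<0.01$.

Now fix a rule $\phi:\R^p\to[0,1]$, giving the probability of guessing the first group. Its error is $(1-a(O))/2$, where
\[a(O)=\E_{\cN(e_1,I+A)}\phi-\E_{\cN(e_1,I-A)}\phi.\]
Let $O$ be Haar distributed. Then $A$ and $-A$ have the same law, so $\E\,a(O)=0$. Pinsker's inequality gives
\[|a(O)-a(O')|\le C\|A-A'\|_F\le Cp^{-1/2}\|O-O'\|_F.\]
A function on $SO(p)$ that is $\ell$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cpt^2/\ell^2}$ \cite[Chapter~5]{meckes}. Hence $\phi$ has error below $0.49$ with probability at most $e^{-cp^2}$ over $O$.

Apply Lemma~\ref{lem:fano} with index $O$, the event that the learned rule has error below $0.49$, and the reference model $A=0$. The total divergence must be at least $cp^2$. One annotated sample contributes at most $C\|A\|_F^2$, which is a constant. So $cp^2$ samples are needed. \qed

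\end{document}
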